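# On the singular values of random matrices with dependent rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the quantitative Bai–Yin estimate for an $N\times n$ matrix with heavy-tailed rows does not require the rows to be independent. It suffices that the scalar sums $\sum_i f(X_i)$ satisfy a Poisson-type bound on their Laplace transform, with a dependence parameter $r\ge1$. This covers arbitrary functions of stationary hypercontractive Markov chains, of standard gaussian vectors with a bounded joint covariance, and of negatively associated selectors. Assume that $N\ge rn$, that the average law of the rows is isotropic, and that its linear functionals are uniformly bounded in $L_p$. If $p\ge4$ and the rows have length $O((Nn/r)^{1/4})$, or if $p>2$ and they have length $O(\sqrt n)$, then with high probability all the normalized singular values lie in $1\pm c\sqrt{rn/N}$. In general this rate cannot be improved.

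## 1 Introduction

Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^n$ and let $\Gamma$ be the matrix with rows $N^{-1/2}X_i$. Denote by $\mu$ the average of the laws of the $X_i$, let $X$ have law $\mu$, and put

$$Z=\sup_{t\in S^{n-1}}\Big|\sum_{i=1}^N\langle X_i,t\rangle^2-N\,\mathbb E\langle X,t\rangle^2\Big|.$$

We call $\mu$ isotropic if $\mathbb E\langle X,t\rangle^2=1$ on the sphere. In that case $1-Z/N\le s_{\min}(\Gamma)\le s_{\max}(\Gamma)\le1+Z/N$. The Bai–Yin theorem [4] for iid entries suggests that $Z$ should be of order $\sqrt{Nn}$, and one would like to know how little is needed for this to be true.

For independent log-concave rows the estimate is due to Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2]. Mendelson and Paouris showed that finitely many moments are enough.

**Theorem 1.1** [21] *Let $N\ge n$ and let the $X_i$ be iid, centered and isotropic. Assume that $\|X\|\le C_0(Nn)^{1/4}$ and that $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa$ for some $p>8$. Let $k_0$ be the least integer with $k_0\log(eN/k_0)\ge n$, and let $1\le\beta\le c_1k_0$. Then $Z\le c_2\sqrt{Nn}$ outside an event of probability $c_3(N^{-\beta}+e^{-c_4n})$. The constants depend only on $\beta,p,C_0,\kappa$.*

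Later work relaxed the moment assumption. Guédon, Litvak, Pajor and Tomczak-Jaegermann [13] reached $p>4$ with a weaker rate. Tikhomirov [27] obtained the Bai–Yin rate for $p>4$, with probability $1-1/n$. For $2<p\le4$ his bound on $Z/N$ contains the term $(n/N)^{1-2/p}\log^4(N/n)$. Dimension-free versions for $p>4$ appear in [1, 15], and [1] records $p=4$ as an open problem. All these results concern independent rows.

For dependent rows there are matrix Chernoff and Bernstein inequalities, for instance for Markov chains [11, 23] and for strongly Rayleigh selectors [18, 16]. They involve $\log n$, and so do not reach the range $N\sim n$. Logarithms also appear in the covariance estimates of [17] and in the error terms of [28]. Dimension-free bounds under a different type of weak dependence are given in [22].

Our aim is to remove independence from Theorem 1.1 without any logarithmic loss. The condition that replaces it involves only real-valued sums.

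**Definition 1.2** *Let $r\ge1$. The sample $(X_i)_{i\le N}$ is $r$-subpoissonian if for every bounded Borel function $f:\mathbb R^n\to\mathbb R$,*

$$\mathbb E\exp\Big(\frac1r\sum_{i=1}^Nf(X_i)\Big)\le\exp\Big(\frac Nr\int(e^f-1)\,d\mu\Big).\tag{1.1}$$

Since $z\le e^{z-1}$, condition (1.1) holds when $X_i=\phi_i(\omega_i)$ for arbitrary measurable maps $\phi_i$, provided that

$$\mathbb E\prod_if_i(\omega_i)\le\prod_i\|f_i(\omega_i)\|_{L_r}\qquad\text{for all }f_i\ge0.\tag{1.2}$$

Independent $\omega_i$ satisfy (1.2) with $r=1$. Here are four further examples.

1. *Markov chains.* Let $(\omega_i)$ be a stationary chain whose transition operator satisfies $\|P\|_{L_a\to L_b}\le1$ for some $1\le a<b$. Iterating $\|f\,Pg\|_{L_a}\le\|f\|_{L_r}\|g\|_{L_a}$ gives (1.2) with $1/r=1/a-1/b$. By Gross's theorem [12], this includes stationary reversible diffusions that satisfy a logarithmic Sobolev inequality, observed at equally spaced times.

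2. *Gaussian dependence.* The $\omega_i$ are jointly gaussian standard vectors of any dimensions, and their joint covariance matrix has norm at most $r$ (Chen, Dafnis and Paouris [7]).

3. *Shared randomness.* Each $\omega_i$ is a subfamily of a finite family of independent variables, and no variable belongs to more than $r$ subfamilies (Finner [10]). For instance, $r=2$ for the rows of a symmetric matrix with independent entries on and above the diagonal, although every two rows share an entry.

4. *Negative dependence.* Let the $\omega_i$ be $\{0,1\}$-valued and negatively associated, for example strongly Rayleigh [5]. Separating the increasing $f_i$ from the decreasing ones by the Cauchy–Schwarz inequality gives $r=2$.

The main result says that such a sample behaves like $N/r$ independent rows.

**Theorem 1.3** *Let $(X_i)_{i\le N}$ be $r$-subpoissonian and assume that $M=N/r\ge n$. Let $\mu$ be isotropic, with $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa$.*

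1. *If $p\ge4$ and $\|X\|\le C_0(Mn)^{1/4}$ almost surely, then for every $u\ge c_1$,*
$$\Pr\big(Z>u\sqrt{rNn}\big)\le2\exp(-c_2u^2n)+2\big(uM^{p/4-1}n^{p/4}\big)^{-c_2u}.$$
2. *If $p>2$ and $\|X\|\le C_0\sqrt n$ almost surely, then for every $u\ge c_1$,*
$$\Pr\big(Z>u\sqrt{rNn}\big)\le2(un)^{-c_2u}.$$

*The constants $c_1,c_2>0$ depend only on $p$, $\kappa$ and $C_0$. Outside the exceptional event,*
$$1-u\sqrt{rn/N}\le s_{\min}(\Gamma)\le s_{\max}(\Gamma)\le1+u\sqrt{rn/N}.$$

Theorem 1.1 follows from the first part by taking $r=1$, $p>8$ and $u$ a large constant. The same argument gives a dimension-free inequality which requires neither isotropicity nor boundedness.

**Theorem 1.4** *Let $2<p<\infty$ and $1/p+1/q=1/2$. Let $(X_i)_{i\le N}$ be $r$-subpoissonian, and set $\kappa=\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}$. Then*

$$\mathbb EZ\le c(p)\Big(r\,\mathbb E\max_{i\le N}\|X_i\|^2+\kappa\,(\mathbb E\|X\|^q)^{1/q}\sqrt{rN}\Big).$$

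After the proofs we show that the factor $\sqrt r$ in Theorem 1.3 is necessary. We also show that for $u\le M-2$ the probability in its first part is optimal in general, up to the constants in the exponents. Finally, hypercontractivity in the first example cannot be weakened to a spectral gap.

We write $\|\cdot\|$ for the Euclidean norm. The notation $A\lesssim B$ means $A\le cB$, where $c$ may depend on the parameters allowed in the statement being proved. Relative entropy is denoted by $D(\cdot\,|\,\cdot)$ and mutual information by $I(\cdot\,;\cdot)$. The integral of $f$ with respect to $\pi$ is $\pi(f)$.

## 2 The Proof

Let $\Phi(a)=a\log a-a+1$ for $a\ge0$. We will use Young's inequality and the Gibbs variational inequality,

$$ab\le\Phi(a)+e^b-1,\qquad\mathbb E_QF\le D(Q|P)+\log\mathbb E_Pe^F.\tag{2.1}$$

The first four statements do not involve the sample. Fix a finite set $T\subset B_2^n$ and a probability measure $\pi$ with support $T$. Let $\tau$ have law $\pi$, let $G$ be an independent standard gaussian vector, and for $v>0$ put $Y_v=\tau+\sqrt v\,G$. For $g:T\to[0,\infty)$ define

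$$g_v(y)=\mathbb E\big(g(\tau)\mid Y_v=y\big),\qquad K_vg(t)=\mathbb E\,g_v(t+\sqrt v\,G).$$

Thus $K_v$ is the Markov operator that takes $\tau$ to $\tau'_v$, where $\tau$ and $\tau'_v$ are independent and identically distributed given $Y_v$. It is reversible with respect to $\pi$. Set

$$H_v(g)=\mathbb E\,\Phi(g_v(Y_v)),\qquad\mathcal E_v(g)=\int_0^v\pi\big(\Phi(K_wg)\big)\,dw,$$

and note that $\mathcal E_v(g)$ is nondecreasing in $v$.

**Lemma 2.1** *For every $g\ge0$ and $v>0$, $\ vH_v(g)\le\mathcal E_v(g)$.*

**Proof.** By continuity we may assume that $g>0$. Then $g_v$ is bounded away from $0$ and $\infty$ and has bounded spatial derivatives. If $p_v$ is the density of $Y_v$, both $p_v$ and $p_vg_v$ solve the heat equation $\partial_v=\frac12\Delta$. Integration by parts gives de Bruijn's identity

$$\frac d{dv}H_v(g)=-\frac12\,\mathbb E\,\frac{\|\nabla g_v(Y_v)\|^2}{g_v(Y_v)}.$$

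For every $t\in T$, the gaussian logarithmic Sobolev inequality [12] states that

$$\mathbb E\,\Phi\big(g_v(t+\sqrt vG)\big)-\Phi\big(K_vg(t)\big)\le\frac v2\,\mathbb E\,\frac{\|\nabla g_v\|^2}{g_v}(t+\sqrt vG).$$

Averaging with respect to $\pi$ shows that $\frac d{dv}\big(vH_v(g)\big)\le\pi(\Phi(K_vg))$. Since $H_v(g)$ is bounded, $vH_v(g)\to0$ as $v\to0$, and the claim follows by integration. ■

It follows that different parts of $g$ may be examined at different noise levels, with no loss in the number of parts.

**Corollary 2.2** *Let $g^{(j)}\ge0$ be finitely many functions with $\sum_jg^{(j)}\le g$, and let $0<v_j\le v$. Then*
$$\sum_jv_j\big(H_{v_j}(g^{(j)})-1\big)\le\mathcal E_v(g).$$

**Proof.** The function $\Psi(a)=a(\log a-1)_+$ is nondecreasing and superadditive, and $\Phi-1\le\Psi\le\Phi$. By Lemma 2.1, the $j$-th term is at most $\int_0^v\pi(\Psi(K_wg^{(j)}))\,dw$. Moreover, $\sum_j\Psi(K_wg^{(j)})\le\Phi(K_wg)$. ■

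The next lemma is the reason for introducing $K_v$. The general bound $I(\tau;Y_v)\le1/(2v)$ is not integrable in $v$. The information that survives in $\tau'_v$ is integrable, uniformly in $\pi$.

**Lemma 2.3** $\displaystyle\int_0^\infty I(\tau;\tau'_v)\,dv\le2.$

**Proof.** Write $\beta=1/v$, $Y=Y_v$ and $\tau'=\tau'_v$. Put $\hat\tau(Y)=\mathbb E(\tau\mid Y)$, $m(\beta)=\mathbb E\|\tau-\hat\tau(Y)\|^2$ and $i(\beta)=I(\tau;Y)$. Then $0\le m\le1$, and the formula of Guo, Shamai and Verdú [14] states that $i(\beta)=\frac12\int_0^\beta m$. As $\tau$ and $\tau'$ are independent given $Y$, the chain rule gives

$$I(\tau;\tau')=i(\beta)-I(\tau;Y\mid\tau').\tag{2.2}$$

The pairs $(\tau',Y)$ and $(\tau,Y)$ have the same law. Hence
$$G'=\sqrt\beta\,(Y-\tau')=G+\sqrt\beta\,(\tau-\tau')$$
is a standard gaussian vector independent of $\tau'$. Consequently, $I(\tau;Y\mid\tau')$ is the expected relative entropy of the law of $G'$ given $(\tau,\tau')$ with respect to the standard gaussian measure. By (2.1), it is at least $\mathbb E\langle w,G'\rangle-\frac12\mathbb E\|w\|^2$ for any vector $w=w(\tau,\tau')$.

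Take $w=\sqrt\beta\,(\tau-b)$, where $b=\mathbb E(\hat\tau(Y)\mid\tau')$. Since $b$ is independent of $G'$ and $\tau$ is independent of $G$,
$$\mathbb E\langle w,G'\rangle=\beta\,\mathbb E\langle\tau,\tau-\tau'\rangle=\beta m(\beta).$$
Also, $\tau-\hat\tau(Y)$ is orthogonal to all functions of $(Y,\tau')$. Therefore
$$\mathbb E\|\tau-b\|^2=m(\beta)+\mathbb E\|\hat\tau(Y)-b\|^2=m(\beta)+\tfrac12\mathbb E\|\hat\tau(Y)-\hat\tau(\tilde Y)\|^2,$$
where $Y,\tilde Y$ are two observations of $\tau$ with independent noises of variance $v$. Their average is a sufficient statistic, and its noise has variance $v/2$. Thus each of $\hat\tau(Y)$ and $\hat\tau(\tilde Y)$ is at squared $L_2$ distance $m(\beta)-m(2\beta)$ from $\mathbb E(\tau\mid Y,\tilde Y)$. It follows that
$$I(\tau;Y\mid\tau')\ge\tfrac\beta2m(\beta)-\beta\big(m(\beta)-m(2\beta)\big).$$
Substituting in (2.2),
$$\frac{I(\tau;\tau')}{\beta^2}\le-\frac d{d\beta}\frac{i(\beta)}\beta+\frac{m(\beta)-m(2\beta)}\beta.$$
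Over any compact subinterval of $(0,\infty)$, the two terms on the right integrate to at most $1/2$ and $\log2$ respectively. Since $|dv|=d\beta/\beta^2$, the lemma follows. ■

We now show that $\mathcal E$ controls how much the weight $g$ can change the second moment of a linear functional. We do not assume that $\pi(g)=1$.

**Lemma 2.4** *Let $p>2$ and let $0\le\alpha\le1$ satisfy $\alpha<p/2-1$. Let $\|x\|\le R$, put $y(t)=\langle x,t\rangle$, and assume that $\sigma=\|y\|_{L_p(\pi)}>0$. Then for every $g\ge0$ and $h\ge1$,*

$$\big|\pi\big((g-1)y^2\big)\big|\lesssim R^2\,\mathcal E_{1/\log(eR/\sigma)}(g)+\big(\sigma\|x\|+\sqrt h\,\sigma^{1+\alpha}\|x\|^{1-\alpha}\big)\sqrt{\mathcal E_{1/h}(g)},$$

*with a constant that depends only on $p$ and $\alpha$.*

**Proof.** Denote the first term on the right by $W$. Put $\eta=p/2-1+\alpha$ and $\varepsilon=p-2-\eta$, so that $\eta>2\alpha$ and $0<\varepsilon<p$. Let $\gamma$ be a standard gaussian variable independent of $\tau$, and write $S_s\varphi(z)=\mathbb E\varphi(z+s\gamma)$. For $j\ge0$ set

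$$u_j=2^j\sigma,\qquad s_j=\frac{u_j}{A\sqrt{j+1}},\qquad\xi_j=y(\tau)+s_j\gamma,\qquad B_j=\{s_j|\gamma|>u_j/4\}.$$

Here $A=A(p,\alpha)\ge4$ is chosen so large that for every $j$,

$$\mathbb E(1+\gamma^4)e^{\gamma^2/4}\mathbf 1_{B_j}\le\frac\varepsilon{4p}2^{-pj}.\tag{2.3}$$

Together with Chebyshev's inequality, this gives

$$\Pr(|\xi_j|>u_j/2)\lesssim2^{-pj}.\tag{2.4}$$

Let $k\ge0$ be the first index with $u_k\ge\|x\|$. Only the indices $j\le k$ will be used. The sequence $s_j$ increases, $s_k\le\|x\|/\sqrt{k+1}$ and $k\ge\log(\|x\|/\sigma)$. Hence

$$v_j:=s_j^2/R^2\le1/\log(eR/\sigma)\qquad\text{and}\qquad s_j\le2^{\alpha j}\sigma^\alpha\|x\|^{1-\alpha}.\tag{2.5}$$

If $v\|x\|^2\le s_j^2$, then $\xi_j$ can be realized as $\langle x,Y_v\rangle$ plus an independent gaussian variable. For this realization, and for every $f\ge0$ on $T$,

$$\pi\big(f\cdot S_{s_j}\varphi(y)\big)=\mathbb Ef_v(Y_v)\varphi(\xi_j).\tag{2.6}$$

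*Large values.* We claim that for $0\le J\le k$,

$$\pi\big(gy^2\mathbf 1_{\{|y|>u_J\}}\big)\lesssim W+\sigma^22^{-\eta J}.\tag{2.7}$$

For $J\le j<k$, let $g^{(j)}=g\mathbf 1_{\{u_j<|y|\le2u_j\}}$ and
$$\theta_j(z)=(j+1)(\log2)\big(\varepsilon\mathbf 1_{\{|z|>u_j/2\}}-p\mathbf 1_{\{|z|\le u_j/2\}}\big).$$
By (2.3), $S_{s_j}\theta_j(z)\ge\varepsilon(j+1)/4$ when $|z|>u_j$. By (2.4), $\mathbb Ee^{\theta_j(\xi_j)}\le c2^{-(2+\eta)j}$. Thus (2.6) and Young's inequality yield
$$\frac{\varepsilon(j+1)}4\,\pi(g^{(j)})\le H_{v_j}(g^{(j)})-1+c2^{-(2+\eta)j}.$$
Multiplying by $s_j^2=R^2v_j$,
$$\frac\varepsilon{4A^2}\,u_j^2\,\pi(g^{(j)})\le R^2v_j\big(H_{v_j}(g^{(j)})-1\big)+c\sigma^22^{-\eta j}.$$
Since $|y|\le u_k$, summing over $j$ and applying Corollary 2.2 and (2.5) proves (2.7).

*A decomposition of the square.* Let $\psi_0(z)=z^2-s_0^2$, let $\psi_j(z)=(z^2-u_j^2)_+$ for $1\le j\le k$, and let $\psi_{k+1}=0$. Put $F_j=S_{s_j}\psi_j$. Then $F_0(z)=z^2$, $F_{k+1}=0$, and

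$$F_j-F_{j+1}=S_{s_j}\varphi_j,\qquad\text{where}\quad\varphi_j=\psi_j-S_{(s_{j+1}^2-s_j^2)^{1/2}}\psi_{j+1}.$$

If $1\le j\le k$, $s\le s_j$ and $|z|\le u_j/2$, then by (2.3),

$$0\le S_s\psi_j(z)\le4s_j^2\,\mathbb E\gamma^2\mathbf 1_{B_j}\lesssim u_j^22^{-pj}.\tag{2.8}$$

Let us verify that for $0\le j\le k$,

$$\mathbb E\,\varphi_j(\xi_j)^2\exp\big(|\varphi_j(\xi_j)|/u_j^2\big)\lesssim u_j^42^{-pj}.\tag{2.9}$$

If $j<k$, both terms in $\varphi_j(z)$ equal $z^2+O(u_j^2)$ uniformly in $z$, so $|\varphi_j|\lesssim u_j^2$. This suffices for $j=0$. For $1\le j<k$, (2.8) gives $|\varphi_j|\lesssim u_j^22^{-pj}$ on $[-u_j,u_j]$, and (2.9) follows from (2.4).

If $j=k$, then $|y|\le u_k$, and so $|\varphi_k(\xi_k)|\le u_k^2(3+\gamma^2/8)$. This suffices if $k=0$. If $k\ge1$, then $\varphi_k(\xi_k)$ vanishes outside $B_k\cup\{|y(\tau)|>u_k/2\}$. Now (2.9) follows from (2.3), Chebyshev's inequality and the independence of $\gamma$ and $\tau$.

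Young's inequality implies that $(a-1)b\le\Phi(a)+b^2e^{|b|}/2$. Apply this with $a=g_v(Y_v)$ and $b=\pm\varphi_j(\xi_j)/\lambda$, use (2.6) and (2.9), and optimize over $\lambda\ge u_j^2$. Whenever $v\|x\|^2\le s_j^2$, we obtain
$$\big|\pi\big((g-1)(F_j-F_{j+1})(y)\big)\big|\lesssim u_j^2H_v(g)+u_j^22^{-pj/2}\sqrt{H_v(g)}.$$
Two admissible choices are $v=v_j$ and $v=s_j^2/(\|x\|^2+hs_j^2)\le1/h$. By Lemma 2.1, one of them satisfies $s_j^2H_v(g)\le d_j$, where
$$d_j=\min\big\{W,\ (\|x\|^2+hs_j^2)\,\mathcal E_{1/h}(g)\big\}.$$
As $\eta<p-2$, it follows that

$$\big|\pi\big((g-1)(F_j-F_{j+1})(y)\big)\big|\lesssim(j+1)\big(d_j+2^{-\eta j/2}\sigma\sqrt{d_j}\big).\tag{2.10}$$

*Choice of the cutoff.* Let $J$ be the first index in $\{0,\dots,k\}$ for which $d_J>\sigma^22^{-\eta J}$, and put $J=k+1$ if there is none. For $j<J$, the second term in (2.10) dominates the first. Using (2.5) and $\eta>2\alpha$,

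$$\begin{aligned}\big|\pi\big((g-1)(y^2-F_J(y))\big)\big|&\lesssim\sigma\sqrt{\mathcal E_{1/h}(g)}\sum_{j<J}(j+1)2^{-\eta j/2}\big(\|x\|+\sqrt h\,s_j\big)\\&\lesssim\big(\sigma\|x\|+\sqrt h\,\sigma^{1+\alpha}\|x\|^{1-\alpha}\big)\sqrt{\mathcal E_{1/h}(g)}.\end{aligned}$$

If $J=k+1$, the proof is complete. Otherwise $\sigma^22^{-\eta J}<W$. Put $J'=\max\{J-1,0\}$. Then
$$0\le F_J(y)\lesssim\sigma^22^{-\eta J}+y^2\mathbf 1_{\{|y|>u_{J'}\}}.$$
This is obvious for $J=0$, and for $J\ge1$ it follows from (2.8) and $F_J(z)\le z^2+s_J^2$.

By Young's inequality, $\pi(g)\le H_{v_0}(g)+2$, and by Lemma 2.1, $\sigma^2H_{v_0}(g)\le A^2W$. Also, $\pi(y^2\mathbf 1_{\{|y|>u_{J'}\}})\le\sigma^22^{-(p-2)J'}$. Combining these bounds with (2.7) at $J'$ gives
$$\pi\big((g+1)F_J(y)\big)\lesssim W+\sigma^22^{-\eta J}\lesssim W.\qquad■$$

We return to the sample. The measure $\pi$ will be the law of the direction in which the deviation is largest.

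**Theorem 2.5** *Let $p$ and $\alpha$ be as in Lemma 2.4. Let $(X_i)_{i\le N}$ be $r$-subpoissonian, with $\|X\|\le R$ almost surely and $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa$. For $a\in\{0,\alpha\}$ put*
$$V_a=\kappa^{1+a}\big\|\,\|X\|^{1-a}\big\|_{L_{q_a}},\qquad\text{where}\quad\frac{1+a}p+\frac1{q_a}=\frac12.$$
*Then for all $h,\ell\ge1$, with probability at least $1-2e^{-h}$,*

$$Z\le c(p,\alpha)\Big(rR^2\Big(1+\frac h\ell\Big)+\sqrt{rN}\big(V_0+\sqrt h\,V_\alpha\big)+\mathbf 1_{\{\ell>1\}}\,e^{(p+1)\ell}N\kappa^pR^{2-p}\Big).$$

**Proof.** Fix a finite $1/4$-net $\mathcal N\subset S^{n-1}$. Then $Z\le2\max\{Z_+,Z_-\}$, where
$$Z_\pm=\max_{t\in\mathcal N}\ \pm\Big(\sum_i\langle X_i,t\rangle^2-N\mathbb E\langle X,t\rangle^2\Big).$$
Fix one of the two signs. It is enough to prove the stated bound for $\mathbb E(Z_\pm\mid\mathcal A)$, for every event $\mathcal A$ determined by the sample with $\Pr(\mathcal A)\ge e^{-h}$. Indeed, the event on which $Z_\pm$ exceeds that bound must then have probability less than $e^{-h}$.

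Let $\tau$ be a maximizer in $Z_\pm$, let $\pi$ be its law given $\mathcal A$, and let $T$ be the support of $\pi$. For $t\in T$, let $x\mapsto g^x(t)$ be the density of $\sum_i\Pr(X_i\in\cdot\mid\mathcal A,\tau=t)$ with respect to $N\mu$. This density exists and is bounded. With $y_x=\langle x,\cdot\rangle$,

$$\mathbb E(Z_\pm\mid\mathcal A)\le N\int\big|\pi\big((g^x-1)y_x^2\big)\big|\,d\mu(x).\tag{2.11}$$

We claim that for every $v>0$,

$$N\int\mathcal E_v(g^x)\,d\mu(x)\le r(2+hv).\tag{2.12}$$

Let $P$ be the law of the sample. Fix $w>0$ and $t\in T$, and let $P_t$ be the probability measure with density
$$\frac{dP_t}{dP}=\frac{\mathbf 1_{\mathcal A}\,K_w(\tau,t)}{\Pr(\mathcal A)\,\pi(t)},$$
where $K_w(\cdot,\cdot)$ is the transition matrix of $K_w$. By reversibility,
$$\mathbb E_{P_t}\sum_if(X_i)=N\int f(x)\,K_wg^x(t)\,d\mu(x).$$
Hence (1.1) and the Gibbs inequality show that for every bounded $f$,
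$$N\int\big(f(x)K_wg^x(t)-e^{f(x)}+1\big)\,d\mu(x)\le rD(P_t|P).$$
Choose $f(x)=\log(K_wg^x(t)+\delta)$, let $\delta\to0$, and average over $t$. This gives
$$N\int\pi\big(\Phi(K_wg^x)\big)\,d\mu(x)\le r\sum_t\pi(t)D(P_t|P)=r\Big(I(\tau;\tau'_w)+\log\frac1{\Pr(\mathcal A)}\Big),$$
where the mutual information is computed for $\tau$ with law $\pi$. Integrating over $w\in(0,v)$ and applying Lemma 2.3 proves (2.12).

Put $\sigma_x=\|y_x\|_{L_p(\pi)}$. By Fubini's theorem, $\int\sigma_x^p\,d\mu\le\kappa^p$. Points with $\sigma_x=0$ contribute nothing to (2.11).

If $0<\sigma_x\le Re^{1-\ell}$, then $\log(eR/\sigma_x)\ge\ell$, and we apply Lemma 2.4. By (2.12), its first term contributes $O(rR^2(2+h/\ell))$ to (2.11). For its second term, Hölder's inequality bounds the $L_2(\mu)$ norm of $\sigma_x^{1+a}\|x\|^{1-a}$ by $V_a$, while $N\int\mathcal E_{1/h}(g^x)\,d\mu\le3r$. By the Cauchy–Schwarz inequality, this term contributes $O(\sqrt{rN}(V_0+\sqrt hV_\alpha))$.

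The remaining set $\{\sigma_x>Re^{1-\ell}\}$ has measure at most $e^{p\ell}\kappa^pR^{-p}$, and it is a null set if $\ell=1$. The inequalities of Jensen and Young give
$$\ell\,\mathcal E_{1/\ell}(g^x)\ge\Phi(\pi(g^x))\ge\ell\,\pi(g^x)-e^\ell+1.$$
Thus on that set the integrand in (2.11) is at most
$$R^2(\pi(g^x)+1)\le R^2\big(\mathcal E_{1/\ell}(g^x)+e^\ell\big).$$
One more application of (2.12) completes the proof. ■

**Proof of Theorem 1.3.** Fix $\lambda\ge1$. In each case we choose the parameters of Theorem 2.5 so that its bound is $O(\lambda r\sqrt{Mn})$. Note that $r\sqrt{Mn}=\sqrt{rNn}$.

For the first part, let $R=C_0(Mn)^{1/4}$ and
$$Q=\lambda M^{p/4-1}n^{p/4},\qquad\ell=1+\frac{\log Q}{p+1},\qquad h=\min\{\lambda^2n,\lambda\ell\}.$$
The first and last terms in Theorem 2.5 are then $O(\lambda r\sqrt{Mn})$. Minkowski's inequality, applied to the sum of the squared coordinates, gives $(\mathbb E\|X\|^4)^{1/4}\le\kappa\sqrt n$. As $q_0\le4$, we have $V_0\lesssim\sqrt n$.

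If $p>4$, take $\alpha=1$, so that $\sqrt h\,V_\alpha\lesssim\lambda\sqrt n$. If $p=4$, take $\alpha=1/2$. Then $q_\alpha=8$, $V_\alpha\lesssim n^{1/4}$ and $h\lesssim\lambda\log(e\lambda n)\lesssim\lambda^2\sqrt n$, so the same estimate holds. Consequently, for a suitable $C\geq1$,
$$\Pr\big(Z>C\lambda\sqrt{rNn}\big)\le2e^{-\lambda^2n}+2Q^{-\lambda/(p+1)}.$$
Put $u=C\lambda$. If $u\ge C^2$ then $Q\ge(uM^{p/4-1}n^{p/4})^{1/2}$, and the first part follows.

For the second part, let $R=C_0\sqrt n$, $\alpha=\min\{1,(p-2)/4\}$ and
$$Q=\lambda n^{p/2-1}\sqrt{n/M},\qquad\ell=\max\Big\{1,\frac{\log Q}{p+1}\Big\},\qquad h=\lambda\log(e\lambda n).$$
The last term in Theorem 2.5 either vanishes or is $O(QNn^{1-p/2})=O(\lambda r\sqrt{Mn})$. Since $V_a\lesssim n^{(1-a)/2}$ and $h\lesssim\lambda^2n^\alpha$, the middle term is also $O(\lambda r\sqrt{Mn})$. Finally, $M\ge n$ implies that
$$\ell\sqrt{M/n}\ge\ell+\log\sqrt{M/n}\gtrsim\log(e\lambda n^{p/2-1})\gtrsim\log(e\lambda n),$$
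and so $rR^2(1+h/\ell)\lesssim\lambda r\sqrt{Mn}$. The exceptional probability is $2(e\lambda n)^{-\lambda}$, and we again put $u=C\lambda$. ■

**Proof of Theorem 1.4.** If $\|X\|\le R$, apply Theorem 2.5 with $\alpha=0$ and $\ell=1$, and integrate the tail. This gives

$$\mathbb EZ\lesssim rR^2+\kappa(\mathbb E\|X\|^q)^{1/q}\sqrt{rN}.\tag{2.13}$$

In general, let $R^2=2\mathbb E\max_i\|X_i\|^2$, which we may assume to be finite and positive. The vectors $X_i\mathbf 1_{\{\|X_i\|\le R\}}$ are again $r$-subpoissonian, so (2.13) applies to them. The truncation changes $\mathbb EZ$ by at most $2\mathbb E\sum_i\|X_i\|^2\mathbf 1_{\{\|X_i\|>R\}}$.

Let $L_s=|\{i:\|X_i\|>s\}|$. Apply (1.1) to $f=\delta\mathbf 1_{\{\|\cdot\|>s\}}$, take logarithms, and compare the second order terms as $\delta\to0$. This shows that $\operatorname{Var}L_s\le r\mathbb EL_s$. Therefore
$$\Pr(L_s>0)\ge\frac{(\mathbb EL_s)^2}{\mathbb EL_s^2}\ge\frac{\mathbb EL_s}{\mathbb EL_s+r}.$$
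For $s\ge R$ the left side is at most $1/2$, and hence $\mathbb EL_s\le2r\Pr(\max_i\|X_i\|>s)$. By tail integration,
$$\mathbb E\sum_i\|X_i\|^2\mathbf 1_{\{\|X_i\|>R\}}\le2r\,\mathbb E\max_i\|X_i\|^2.\qquad■$$

Let us turn to the optimality of Theorem 1.3. Let $r$ and $M$ be integers, take $M$ iid vectors, and repeat each one $r$ times. The resulting sample satisfies (1.1), and $Z/N$ is unchanged by the repetition. For vectors of independent signs, the Bai–Yin theorem therefore shows that the rate $\sqrt{n/M}=\sqrt{rn/N}$ cannot be improved.

By the same construction, it suffices to examine the probability estimate for $r=1$. Let $p\ge4$ and $2\le u\le M-2$. Take $X=(\zeta,\varepsilon_2,\dots,\varepsilon_n)$ with independent coordinates, where the $\varepsilon_j$ are random signs and $\zeta$ is symmetric. Then $Z\ge\sum_{i\le M}(\zeta_i^2-1)$. Both choices of $\zeta$ below satisfy the assumptions of the first part, with $C_0=2$ and $\kappa=2+\sqrt p$.

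First, let $\zeta^2=1+\sqrt{Mn}\,(\delta-b)$, where $\delta$ is a selector with mean $b=\frac12(Mn)^{-p/4}$. Since $Mb\le1/2$, for $k=\lceil u\rceil+1$ we have
$$\Pr\big(Z>u\sqrt{Mn}\big)\ge\binom Mkb^k(1-b)^M\ge\frac12\Big(\frac{Mb}k\Big)^k\ge\big(uM^{p/4-1}n^{p/4}\big)^{-Cu}.$$

Second, let $\zeta^2$ be uniform on $\{0,2\}$. The standard lower estimate for binomial tails gives $\Pr(Z>u\sqrt{Mn})\ge\exp(-Cu^2n)$ when $u\le c\sqrt{M/n}$. For larger $u$, one has $u^2n\ge cu\sqrt{Mn}\gtrsim u\log(uM^{p/4-1}n^{p/4})$, and the first example suffices. Thus, over the class of admissible samples, the estimate is optimal up to the constants in the exponents.

Finally, let $(X_i)$ be the stationary chain on $\{-1,1\}^n$ that stays in place with probability $1/2$ and otherwise moves to a fresh uniform point. It is reversible, its spectral gap is $1/2$, and its invariant measure is isotropic and subgaussian. With probability tending to one as $N\to\infty$, some row is repeated at least $\frac12\log_2N$ times. Then $s_{\max}(\Gamma)^2\ge n\log_2N/(2N)$, which is unbounded when $N/n$ is fixed. A spectral gap alone therefore does not imply the conclusion of Theorem 1.3.

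### 2.1 Final Remarks

The proofs in [2, 21, 13, 27] control the large coordinates of $(\langle X_i,t\rangle)_{i\le N}$ by decoupling, following Bourgain. One part of the sample selects a direction, and that direction is tested on an independent part. Condition (1.1) does not give the required control of conditional laws, so this step is unavailable here.

Several ingredients of the argument above are known.

- Gaussian smoothing of the direction, combined with the Gibbs inequality, is the variational method of Audibert and Catoni [3]. It was developed for covariance matrices by Oliveira [24] and Zhivotovskiy [29]. In [1] it handles the small coordinates, while the large ones are still treated by decoupling.
- Bounding a supremum through the information carried by its maximizer follows Russo and Zou [25].
- The duality between (1.2) and subadditivity of entropy is due to Carlen and Cordero-Erausquin [6], and conditioning on the exceptional event is Marton's device [20].
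- The observations $Y_v$ are a form of Eldan's stochastic localization [9], and $K_v$ is the kernel of the proximal sampler [19, 8].
- Lemma 2.1 rests on the usual splitting of the entropy of a mixture. Lemma 2.3 plays a role similar to that of the ellipsoid theorem in generic chaining [26].

The additional point is the combination of these two lemmas. Values of $\langle x,t\rangle$ of different sizes require different amounts of noise. Applying the variational method separately to each size costs $rR^2$ each time, and there are logarithmically many sizes. Corollary 2.2 charges all of them to the single quantity $\mathcal E_v(g^x)$, and Lemma 2.3 bounds its total over the sample independently of the dimension.

## References

[1] P. Abdalla, N. Zhivotovskiy, Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails, J. Eur. Math. Soc. 28, 1809–1847, 2026.

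[2] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, C. R. Math. Acad. Sci. Paris 349, 195–200, 2011.

[3] J.-Y. Audibert, O. Catoni, Robust linear least squares regression, Ann. Statist. 39, 2011.

[4] Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21, 1275–1294, 1993.

[5] J. Borcea, P. Brändén, T. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22, 2009.

[6] E. Carlen, D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, Geom. Funct. Anal. 19, 2009.

[7] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280, 2015.

[8] Y. Chen, R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, FOCS 2022.

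[9] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23, 2013.

[10] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20, 1992.

[11] A. Garg, Y. T. Lee, Z. Song, N. Srivastava, A matrix expander Chernoff bound, STOC 2018.

[12] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97, 1975.

[13] O. Guédon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, J. Eur. Math. Soc. 19, 2017.

[14] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51, 2005.

[15] M. Jirak, S. Minsker, Y. Shen, M. Wahl, Concentration and moment inequalities for sums of independent heavy-tailed random matrices, arXiv:2407.12948.

[16] T. Kaufman, R. Kyng, F. Soldà, Scalar and matrix Chernoff bounds from $\ell_\infty$-independence, SODA 2022.

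[17] Y. Kook, M. S. Zhang, Covariance estimation using Markov chain Monte Carlo, preprint, 2024.

[18] R. Kyng, Z. Song, A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees, FOCS 2018.

[19] Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, COLT 2021.

[20] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32, 1986.

[21] S. Mendelson, G. Paouris, On the singular values of random matrices, J. Eur. Math. Soc. 16, 2014.

[22] S. Nakakita, P. Alquier, M. Imaizumi, Dimension-free bounds for sums of dependent matrices and operators with heavy-tailed distributions, Electron. J. Stat. 18, 2024.

[23] J. Neeman, B. Shi, R. Ward, Concentration inequalities for sums of Markov-dependent random matrices, Inf. Inference 13, 2024.

[24] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166, 2016.

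[25] D. Russo, J. Zou, How much does your data exploration overfit? Controlling bias via information usage, IEEE Trans. Inform. Theory 66, 2020.

[26] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[27] K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not., 2018; arXiv:1606.03557.

[28] A. Van Werde, J. Sanders, Matrix concentration inequalities with dependent summands and sharp leading-order terms, preprint, 2023.

[29] N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, Electron. J. Probab. 29, no. 13, 2024.
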